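# One Large Eigenvalue Suffices: Tight Lower Bounds for Sequential Subspace Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

On quadratics, the Sequential Subspace Optimization (SESOP) method of Narkiss and Zibulevsky reproduces conjugate gradients. It terminates in $n$ iterations in $\mathbb R^n$, and an outlying eigenvalue costs it one iteration. We show that both advantages disappear in the worst case over convex functions whose curvature is bounded by a matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Let the method use exact minimization and store $s$ previous steps and gradients. Let $n\ge s+4$, and let $R$ bound the initial distance to a minimizer.

With Nemirovski's weights, the worst-case error after $N$ iterations is $(1+o(1))\lambda_1R^2/N^2$ as $N\to\infty$, however small the other eigenvalues are. If they all equal $\mu$, $s\ge1$ and $N\ge110(s+2)$, its exact order is $R^2\min\{\lambda_1/N^2,\ \mu/(sN)\}$. For $H=LI$ and every $N\ge2$, it equals Drori's dimension-free minimax value, already in dimension $s+4$.

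No fixed sequence of positive weights gives an accelerated bound independent of $\lambda_1$. Inverse squared gradient norms do so when $s\ge1$: they replace $\lambda_1$ by an asymptotic constant lying between absolute multiples of $\lambda_{s+2}$ and $\lambda_{\lfloor(s+3)/2\rfloor}$. Our hard functions depend on $N$, and their level sets are not bounded in terms of $R$.

## 1 Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ belongs to the class $\mathcal F_H$ of differentiable functions satisfying

$$0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12(y-x)^TH(y-x)\qquad\forall x,y.$$

The symmetric matrix $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The choice $H=LI$ gives the convex functions with $L$-Lipschitz gradient.

SESOP [10] was designed for objectives $\varphi(Ax)+\psi(x)$. If $\varphi$ and $\psi$ are convex, with gradient Lipschitz constants $L_\varphi$ and $L_\psi$, one can take $H=L_\varphi A^TA+L_\psi I$. Often only a few eigenvalues of this matrix are large.

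The method has two guarantees. On convex functions its error is $O(\lambda_1R^2/N^2)$, thanks to two directions introduced by Nemirovski [11]. On quadratics it coincides with conjugate gradients (CG), provided a previous step is stored. Its error is then $O(\lambda_{j+1}R^2/(N-j)^2)$ for every $j<\min\{N,n\}$, by the usual treatment of outliers (see *e.g.* [1]), and it is zero for $N\ge n$. We ask how far the first guarantee can be improved toward the second.

### 1.1 Earlier bounds

Drori [3] found the exact minimax error of $N$ first-order queries for $H=LI$ and $n\ge N+1$. It is attained by the method of Kim and Fessler [7] and by the exact-search methods of Drori and Taylor [4]. Drori's function uses a new dimension at every iteration. It therefore leaves open whether SESOP is faster when the dimension, or the number of large eigenvalues, is small compared with $N$.

The closest work is by Kuruzov, Dorofeev and Gasnikov [8]. They prove, in fixed dimension, that SESOP does not have an accelerated *linear* rate on strongly convex functions. Their slow phase starts after a large, uncontrolled decrease of the error, so their result does not determine the error in terms of $R$ and $N$. Our construction shares three devices with theirs: an initial segment of orthogonal gradients, a small perturbation that restores exact orthogonality, and the interpolation theorem of [12].

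On the positive side, [8] proves fast local convergence of short windows when the Hessian at the solution is a multiple of the identity plus a low-rank term. Doikov and Rodomanov [2] remove large eigenvalues using products with $H$. Liu et al. [9] remove them for quadratics and for functions with Lipschitz Hessian.

### 1.2 Slow trajectories in few dimensions

SESOP keeps each gradient orthogonal to a weighted sum of the earlier ones. One large gradient, pointing along the leading eigenvector of $H$, can dominate this sum for the whole run. Later gradients only turn the sum slowly. They can therefore reuse almost the same directions as soon as those directions leave the memory.

We describe such runs by chains of plane rotations, and we give conditions under which a chain is the exact run of SESOP on a strongly convex function. Three choices of angles give our three lower bounds.

Section 2 defines the method and states the results. Section 3 turns chains into functions, and Section 4 proves the theorems. Section 5 lists what remains open.

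## 2 The SESOP algorithm and its worst case

### 2.1 Subspace structure

Write $g_k=\nabla f(x_k)$, $\epsilon_k=f(x_k)-f(x^*)$ and $u=x_0-x^*$, where $x^*$ is a minimizer. SESOP with memory $s\ge0$ takes $x_{k+1}$ to be a minimizer of $f$ over $x_k+\mathcal S_k$. The subspace $\mathcal S_k$ is spanned by the following vectors, omitting those with negative indices:

1. **Current gradient:** $g_k$.
2. **Nemirovski directions:** $x_k-x_0$ and $d_k=\sum_{i=0}^kw_ig_i$.
3. **Previous steps:** $x_{k-i+1}-x_{k-i}$, for $i=1,\dots,s$.
4. **Previous gradients:** $g_{k-i}$, for $i=1,\dots,s$.

If $g_k=0$, the method stays at $x_k$.

The weights are called *prescribed* if they are positive numbers fixed before the run, normalized by $w_0=1$. *Nemirovski's weights*, used in [10], are prescribed by $w_k^2-w_k=w_{k-1}^2$. They satisfy

$$\sum_{i=0}^kw_i=w_k^2,\qquad \frac{k+2}2\le w_k\le k+1,\qquad w_k\sim\frac k2 .$$

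We also consider the *FR weights* $w_k=\|g_k\|^{-2}$, for which $d_k$ is parallel to the Fletcher–Reeves direction [5]. Other gradient-dependent weights appear in [6].

Put $\|g\|_*^2=g^TH^{-1}g$. Every $f\in\mathcal F_H$ satisfies the standard inequality

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(x)\|_*^2 .$$

Exact minimization gives $g_j\perp\mathcal S_{j-1}$. Thus $g_j$ is orthogonal to $d_{j-1}$ and $x_j-x_0$. For $0<j-i\le s+1$ it is also orthogonal to $g_i$ and $x_j-x_i$. Consequently

$$\epsilon_i-\epsilon_j\ge\tfrac12\|g_i-g_j\|_*^2\quad(0<j-i\le s+1),\qquad \langle g_j,u\rangle\ge\epsilon_j+\tfrac12\|g_j\|_*^2. \tag{1}$$

### 2.2 Summary of bounds

Let $E_N$ be the supremum of $\epsilon_N$ over all runs on functions $f\in\mathcal F_H$ with $\|u\|\le R$. **Unless stated otherwise, $n\ge s+4$.**

**Theorem 1** *Let the weights be prescribed, and put $\Omega=\max\{N^2/4,\ \sum_{k=0}^Nw_k\}$. For $0<\eta\le1/10$ and $N\ge11(s+2)/\eta$,*

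$$E_N\ge(1-6\eta)\,R^2\min\left\{\frac{\lambda_1}{4\Omega},\ \frac{\eta^2\lambda_{s+4}}{3(s+2)N}\right\}.$$

**Theorem 2** *Use Nemirovski's weights, and let $H=LI$ and $N\ge2$. Then*

$$E_N=\frac{LR^2}{2\theta_N^2},\qquad \theta_N=\frac{1+\sqrt{1+8w_{N-1}^2}}2 .$$

This is the minimax value of [3]. The upper bound is essentially known [4]. The new part is that dimension $s+4$ suffices for all $N$.

The effect of memory is measured by

$$\Lambda_m=\min_{0\le j<m}\frac{m^2\lambda_{j+1}}{(m-j)^2},\qquad\text{which satisfies}\qquad \lambda_m\le\Lambda_m\le4\lambda_{\lfloor m/2\rfloor+1}.$$

**Theorem 3** *Let $1\le m\le\min\{s+1,N\}$. For any weights, $E_N\le16\Lambda_mR^2/(mN)$. For FR weights, $E_N\le512\Lambda_mR^2/N^2$.*

**Theorem 4** *For FR weights, $\displaystyle\liminf_{N\to\infty}N^2E_N\ge\frac{\Lambda_{s+2}R^2}{8\pi^2}$.*

**Corollary**

1. *For Nemirovski's weights and every $H\succ0$, $\lim_{N\to\infty}N^2E_N=\lambda_1R^2$.*
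2. *Let $\lambda_2=\dots=\lambda_n=\mu$, $s\ge1$ and $N\ge110(s+2)$. For Nemirovski's weights, $E_N$ is within absolute constant factors of $R^2\min\{\lambda_1/N^2,\ \mu/(sN)\}$.*
3. *Fix $\mu,s,N$ as in part 2, and fix any prescribed weights. Then $E_N\ge\mu R^2/(750(s+2)N)$ for all sufficiently large $\lambda_1$.*

**Proof of corollary** For Nemirovski's weights, $\Omega=w_N^2$ and $N^2\le2\theta_N^2\sim N^2$. Since $\mathcal F_H\subset\mathcal F_{\lambda_1I}$, Theorem 2 gives $E_N\le\lambda_1R^2/N^2$. Part 1 follows from Theorem 1 by letting $N\to\infty$ and then $\eta\to0$. The lower bounds in parts 2 and 3 are Theorem 1 with $\eta=1/10$. The remaining upper bound is Theorem 3 with $m=s+1$, for which $\Lambda_m\le4\mu$. ■

**Notes:**

1. Theorems 1, 2 and 4 remain true, with the same proofs, if any previous steps or gradients are dropped. The variant SESOP$s$ tested in [10] has $s+3$ directions, so its full worst case occurs with just one more dimension than directions.
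2. The gradients $g_0,\dots,g_{s+2}$ are mutually orthogonal. Hence for $n\le s+2$ the method terminates within $n$ iterations.
3. Comparing terms gives $\Lambda_{s+1}\le4(\lambda_{s+1}/\lambda_{s+2})\Lambda_{s+2}$. Thus Theorems 3 and 4 match up to a constant factor whenever this one eigenvalue ratio is bounded.
4. Every $f\in\mathcal F_H$ has the form $\varphi(Ax)$ studied in [10], with $A=H^{1/2}$ and $L_\varphi=1$.

## 3 Construction of hard functions

From now on $p=s+2$ and $x_0=0$. Replacing $f(x)$ by $t^2f(x/t)$ rescales a run, for both prescribed and FR weights. It is therefore enough to bound $\epsilon_N/\|u\|^2$ from below.

### 3.1 Chains of rotations

Let $V$ be a space of dimension $p+1$, and let $N\ge2$. A *chain* is given by an orthonormal basis $v_1,q_2,\dots,q_{p+1}$ of $V$, a radius $r_1>0$, a sign $\sigma=\pm1$ and angles $\phi_2,\dots,\phi_N\in(0,\pi/2)$. For $k=2,\dots,N$ set

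$$v_k=\cos\phi_k\,v_{k-1}+\sin\phi_k\,q_k,\qquad q_{k+p}=\sigma(\cos\phi_k\,q_k-\sin\phi_k\,v_{k-1}),\qquad r_k=\frac{r_{k-1}}{\cos\phi_k}. \tag{2}$$

Each frame $F_k=[v_k,q_{k+1},\dots,q_{k+p}]$ is an orthonormal basis of $V$. The recursion is invertible, and in particular

$$q_k=\sin\phi_k\,v_k+\sigma\cos\phi_k\,q_{k+p}. \tag{3}$$

A chain can thus be built backward from a given frame and radius. Define

$$h_1=r_1v_1,\qquad h_k=r_k\sin\phi_k\,q_k\ \ (k\ge2),\qquad D_k=h_1+\dots+h_k=r_kv_k .$$

The $h_k$ will model weighted gradients. We call the chain *nested* if $\langle h_j,D_l\rangle>0$ for $1\le j\le l<N$.

**Proposition 1** *Let $\sigma=1$. Suppose that some $y\in V$ satisfies $\langle v_1,y\rangle>0$ and $\langle q_k,y\rangle\ge0$ for $2\le k<N+p$. Then the chain is nested.*

**Proof of proposition** Put $\gamma_k=\langle v_k,y\rangle$ and $c_k=\langle q_k,y\rangle$. By (2), all $\gamma_k$ are positive. Fix $l<N$ and put $\rho_k=\langle v_k,v_l\rangle/\gamma_k$. We show for $k=l,l-1,\dots,1$ that

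$$\rho_k>0,\qquad 0\le\langle q_j,v_l\rangle\le\rho_kc_j\quad(k<j\le k+p).$$

This holds for $k=l$, because $F_l$ is orthonormal. If it holds for some $k\ge2$, then (3) gives $0<\langle q_k,v_l\rangle\le\rho_kc_k$. By (2),

$$\cos\phi_k\langle v_{k-1},v_l\rangle\ge\rho_k(\gamma_k-c_k\sin\phi_k)=\rho_k\gamma_{k-1}\cos\phi_k .$$

Hence $\rho_{k-1}\ge\rho_k$, which completes the induction. Along the way we obtained $\langle q_j,v_l\rangle>0$ for $2\le j\le l$, and $\langle v_1,v_l\rangle>0$. ■

We will choose angles using the following consequence of (3). Let $\sigma=1$, $Y_k=\langle D_k,y\rangle$, $c_k=\langle q_k,y\rangle$ and $t=\cot\phi_k$. Then

$$\langle h_k,y\rangle=\frac{Y_k+r_kc_{k+p}\,t}{1+t^2},\qquad \|h_k\|^2=\frac{r_k^2}{1+t^2}. \tag{4}$$

### 3.2 From chains to functions

We use the interpolation theorem [12, Theorem 4]. Let $0\le\nu<1$. Finitely many triples $(x_i,g_i,\epsilon_i)$ are points, gradients and values of a $\nu$-strongly convex function with 1-Lipschitz gradient if and only if, for all $i,j$,

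$$\epsilon_i-\epsilon_j+\langle g_j,x_j-x_i\rangle\ge\frac{\|g_i-g_j\|^2+\nu\|x_i-x_j\|^2-2\nu\langle g_i-g_j,x_i-x_j\rangle}{2(1-\nu)} .$$

Apply this to $(H^{1/2}x_i,H^{-1/2}g_i,\epsilon_i)$ with small $\nu>0$. It shows that a strongly convex interpolant in $\mathcal F_H$ exists whenever

$$\epsilon_i-\epsilon_j+\langle g_j,x_j-x_i\rangle>\tfrac12\|g_i-g_j\|_*^2\qquad\text{for all }i\ne j. \tag{5}$$

Take positive weights $w_0,\dots,w_N$, a nested chain in $V\subset\mathbb R^n$, and a unit vector $e\perp V$. Define nominal gradients $\bar g_k=h_k/w_k$ for $k\ge2$. The first two are chosen in one of two ways:

- **Type I:** $\bar g_0$ is a positive multiple of $e$, and $\bar g_1=h_1/w_1$.
- **Type II:** $\bar g_0=h_1/w_0$, and $\bar g_1$ is a positive multiple of $e$.

Call a pair $0\le i<j\le N$ *close* if $i=0$, or $j\le p+1$, or $j<i+p$.

**Proposition 2** *Suppose that a vector $u$ and numbers $\epsilon_0,\dots,\epsilon_N$ satisfy:*

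*(a) $\frac12\|\bar g_j\|_*^2<\epsilon_j<\langle\bar g_j,u\rangle-\frac12\|\bar g_j\|_*^2$ for all $j$;*

*(b) $\epsilon_i-\epsilon_j>\frac12\|\bar g_i-\bar g_j\|_*^2$ for all close pairs $i<j$;*

*(c) for Type II only, $\epsilon_1-\epsilon_j>\frac12\|\bar g_1-\bar g_j\|_*^2+2\|u\|\|\bar g_j\|$ for all $j\ge2$.*

*Then there is a strongly convex $f\in\mathcal F_H$, minimized at $-u$, on which the unique run of SESOP has errors $\epsilon_k$ and gradient norms $\|\bar g_k\|$ for $0\le k\le N$.*

**Proof of proposition** *Nominal steps.* Put $z_1=\bar g_1$ for Type I and $z_1=0$ for Type II. For $l=2,\dots,N-1$ in turn, define $z_l=t_l(D_l+\nu_l\bar g_l)$ with $t_l>0$ as follows. By nestedness we can choose $\nu_l$ with $\sigma\nu_l<0$ and $|\nu_l|$ so small that

$$\langle h_j,z_l\rangle>0\qquad(1\le j\le l). \tag{6}$$

We have $q_{l+p}\perp D_l$ and $\langle q_{l+p},q_l\rangle=\sigma\cos\phi_l$. Hence $\langle q_{l+p},z_l\rangle<0$, and we choose $t_l$ so large that

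$$\langle q_{l+p},z_i+\dots+z_l\rangle<0\qquad(1\le i\le l). \tag{7}$$

*The trajectory.* Let $X$ be a large parameter. The first two steps are

$$\begin{aligned}
&\text{Type I:}&& x_1=-X^2g_0,&& x_2=x_1-Xg_1,\\
&\text{Type II:}&& x_1=-2\|u\|\,g_0/\|g_0\|,&& x_2=x_1-X^2g_1 .
\end{aligned}$$

The later steps are $x_{l+1}=x_l-Xt_l(d_l+\nu_lg_l)$, where $d_l=\sum_{i\le l}w_ig_i$.

For $k\le p+1$ take $g_k=\bar g_k$. These vectors are mutually orthogonal. For $k\ge p+2$, project $\bar g_k$ onto the orthogonal complement of

$$U_k=\operatorname{span}\{x_{k-1},\,d_{k-p},\,g_{k-p+1},\dots,g_{k-1}\},$$

and let $g_k$ be this projection rescaled to length $\|\bar g_k\|$.

We claim that $g_k$ is well defined for large $X$ and tends to $\bar g_k$ as $X\to\infty$. Assume this for smaller indices. Then $x_{k-1}/X^2$ tends to a nonzero multiple of $e$, and $d_{k-p}$ tends to $D_{k-p}$ plus a multiple of $e$. The other generators of $U_k$ tend to nonzero multiples of $q_{k-p+1},\dots,q_{k-1}$. Since $F_{k-p}$ is orthonormal, these limits are linearly independent and orthogonal to $\bar g_k$. The claim follows by continuity of the projection.

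The space $U_k$ contains $d_{k-p},\dots,d_{k-1}$. It therefore contains $x_{k-p+1},\dots,x_k$, and so it contains $\mathcal S_{k-1}$. For $k\le p+1$, both $\mathcal S_{k-1}$ and $x_0,\dots,x_k$ lie in $\operatorname{span}\{g_0,\dots,g_{k-1}\}$. In all cases,

$$x_k-x_{k-1}\in\mathcal S_{k-1},\qquad g_k\perp\mathcal S_{k-1},\qquad \langle g_j,x_j-x_i\rangle=0\ \text{ for close }i<j. \tag{8}$$

*Interpolation.* Add the triple $(-u,0,0)$ to the data. We verify (5) for large $X$. Since $\langle g_j,x_j\rangle=0$, condition (a) covers the pairs involving the added triple. By (8), condition (b) covers close pairs $i<j$.

Let $i<j$ be a pair that is not close, so that $j-p\ge2$ and $1\le i\le j-p$. For Type II with $i=1$, we have $\langle g_j,x_j-x_1\rangle\ge-2\|u\|\|g_j\|$, and (c) applies. Otherwise, (8) and (7) give

$$X^{-1}\langle g_j,x_j-x_i\rangle\to-\langle\bar g_j,z_i+\dots+z_{j-p}\rangle>0 .$$

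The left side of (5) then tends to infinity, while the right side stays bounded.

Now let $i>j$. If $\bar g_j$ is the multiple of $e$, then $X^{-2}\langle g_j,x_j-x_i\rangle\to\|\bar g_j\|^2>0$. Otherwise

$$X^{-1}\langle g_j,x_j-x_i\rangle\to\sum_{l=\max\{j,1\}}^{i-1}\langle\bar g_j,z_l\rangle ,$$

where for $j=0$ we used the exact relation $g_0\perp g_1$. By (6) and the choice of $z_1$, the limit is positive except for Type II with $j=0$ and $i\le2$. In that case (a) gives $\langle g_0,x_0-x_i\rangle=2\|u\|\|g_0\|>2\epsilon_0$. The left side of (5) then exceeds $\epsilon_0-\epsilon_i$, and (b) applies.

Thus a strongly convex interpolant exists. By (8), $x_k$ is its unique minimizer on $x_{k-1}+\mathcal S_{k-1}$. ■

## 4 Complexity analysis

### 4.1 One large eigenvalue

**Proof of Theorem 1** Put $\mu=\lambda_{s+4}$ and

$$\delta=\min\left\{\frac{(1-4\eta)\lambda_1}{4\Omega},\ \frac{\eta^2\mu}{3pN}\right\},\qquad b=\delta\sqrt{\frac p\eta}>4\delta,\qquad \omega=\frac{b^2}\mu\le\frac{\eta\delta}{3N}.$$

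We build a chain with $\sigma=1$ backward, from any frame $F_N$ and the radius $r_N=2\delta\Omega$. Take the unit vector

$$y=\sqrt{1-\eta}\,v_N+\sqrt{\eta/p}\,(q_{N+1}+\dots+q_{N+p}).$$

For $k=N,\dots,2$, choose $\phi_k$ so that $\langle h_k,y\rangle=w_k\delta$. By (4), this is possible whenever $Y_k>w_k\delta$. That condition always holds, because $Y_N\ge2(1-\eta)\delta\Omega$ and the total amount subtracted is at most $\delta\Omega$. In particular,

$$Y_k\ge(1-2\eta)\delta\Omega,\qquad \langle v_k,y\rangle\ge Y_k/r_N\ge0.4>\sqrt{\eta/p}\qquad(1\le k\le N).$$

Since $\sin\phi_k+\cos\phi_k\ge1$, formula (3) gives $\langle q_k,y\rangle\ge\sqrt{\eta/p}$ by downward induction. So the chain is nested by Proposition 1, and

$$\langle\bar g_k,y\rangle=\delta,\qquad\|\bar g_k\|\le b\qquad(2\le k\le N).$$

Map $V\oplus\mathbb Re$ isometrically onto the span of the $s+4$ leading eigenvectors of $H$, sending $v_1$ to an eigenvector for $\lambda_1$. On this space $\|g\|_*^2\le\|g\|^2/\mu$. Use Type II with

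$$\bar g_0=r_1v_1,\qquad\bar g_1=\frac{8b}\eta\,e,\qquad u=y+\eta e .$$

From $r_1\le2\delta\Omega\le\lambda_1/2$ and $\eta N\ge22$ we get

$$P:=\|\bar g_0\|_*^2=\frac{r_1^2}{\lambda_1}\le(1-4\eta)\delta\Omega,\qquad \|\bar g_1\|_*^2\le\frac{64\omega}{\eta^2}\le\delta,\qquad \|\bar g_k\|_*^2\le\omega\le\delta\quad(k\ge2).$$

Assign the values

$$\epsilon_0=P/2+8b,\qquad\epsilon_1=4b,\qquad\epsilon_k=\delta-3k\omega\ge(1-\eta)\delta\quad(2\le k\le N).$$

We check the conditions of Proposition 2.

- Condition (a) holds for $j\ge1$, because $\langle\bar g_1,u\rangle=8b$ and $\langle\bar g_j,u\rangle=\delta$ for $j\ge2$.
- For $j=0$, condition (a) requires $Y_1-P>8b$. Indeed, $Y_1-P\ge2\eta\delta\Omega\ge\eta\delta N^2/2\ge60\delta p^2/\eta>8b$.
- For $2\le i<j$, we have $\epsilon_i-\epsilon_j\ge3\omega>\frac12\|\bar g_i-\bar g_j\|_*^2$.
- In (c), the left side exceeds $4b-\delta$, and the right side is at most $2\delta+3b$. Since $b>4\delta$, this proves (c), and also (b) for $i=1$.
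- For $i=0$, we use $H^{-1}\bar g_0=\bar g_0/\lambda_1$ and $\bar g_0\perp\bar g_1$. They give $\frac12\|\bar g_0-\bar g_j\|_*^2\le P/2+b/2+\delta/2$, whereas $\epsilon_0-\epsilon_j\ge P/2+4b$.

Hence $E_N/R^2\ge(1-\eta)\delta/(1+\eta^2)\ge(1-2\eta)\delta$. The theorem follows from $(1-2\eta)(1-4\eta)\ge1-6\eta$. ■

### 4.2 The exact constant

**Proof of Theorem 2** The upper bound is recalled in Appendix A. For the lower bound we build a chain that makes every inequality there tight for $L=1$. Write $\theta=\theta_N$, so that $\theta^2-\theta=2w_{N-1}^2$, and put $a_k=\|\bar g_k\|$.

Let $K_1=\theta w_{N-1}^2$, and let $K\in[0,K_1)$ be a parameter. Take $\sigma=1$, any frame $F_{N-1}$, and

$$r_{N-1}^2=K_1-K,\qquad y=2D_{N-1}+\theta q_N,\qquad\delta_{N-1}=\theta,\qquad\delta_N=\theta-1 .$$

Choose $\tan\phi_N=w_N/r_{N-1}$, so that $\bar g_N=q_N$. We want

$$\langle\bar g_k,y\rangle=\delta_k+a_k^2=\delta_{k-1}\qquad(1\le k\le N). \tag{9}$$

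This holds for $k=N$. For $k=N-1,\dots,2$, the first equality will determine $\phi_k$, and the second defines $\delta_{k-1}$.

The identity

$$Y_k=r_k^2+w_k^2\delta_k-K \tag{10}$$

holds for $k=N-1$. Each backward step preserves it, since $Y_{k-1}=Y_k-w_k\delta_{k-1}$, $r_{k-1}^2=r_k^2-w_k^2a_k^2$ and $w_{k-1}^2=w_k^2-w_k$. By (4) and (10), the equation for $t=\cot\phi_k$ is

$$w_k^2\delta_k\,t^2-w_kr_kc_{k+p}\,t=(w_k-1)Y_k-K. \tag{11}$$

If the right side is positive, there is exactly one positive root, and it depends continuously on the data.

Call $K$ *admissible* if the recursion reaches $k=1$ with $(w_1-1)Y_k>K$ for all $1\le k<N$. The admissible set is relatively open in $[0,K_1)$. It contains $0$, by (10). It excludes all values near $K_1$, since $Y_{N-1}=2(K_1-K)$. Fix the smallest inadmissible $K$, which is positive.

Approach this $K$ from below and use downward induction on $k$. Continuity gives $(w_1-1)Y_k\ge K>0$. For $k\ge2$ we have $w_k>w_1$, so the right side of (11) is still positive, and the next step is defined and continuous at $K$. The recursion therefore reaches $k=1$. Because $Y_k$ increases with $k$, inadmissibility means that

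$$(w_1-1)Y_1=K .$$

Use Type I, and put $\delta_0=\delta_1+a_1^2$. By (10), $w_1Y_1=r_1^2+w_1^2\delta_1=w_1^2\delta_0$. This proves (9) for $k=1$, and it gives $K=(w_1^2-w_1)\delta_0=\delta_0$. The chain is nested by Proposition 1.

Now set

$$\bar g_0=\sqrt K\,e,\qquad u=y+2\bar g_0,\qquad\epsilon_k=\delta_k+a_k^2/2 .$$

Then

$$\frac{a_k^2}2<\epsilon_k=\langle\bar g_k,u\rangle-\frac{a_k^2}2\quad(0\le k\le N),\qquad\epsilon_{k-1}-\epsilon_k=\frac{a_{k-1}^2+a_k^2}2\quad(1\le k\le N).$$

For Type I, close pairs have orthogonal nominal gradients. Conditions (a) and (b) therefore hold for $H=L'I$ with any $L'>1$. Finally,

$$\epsilon_N=\theta-\tfrac12,\qquad\|u\|^2=4(K_1-K)+\theta^2+4K=2\theta^2\left(\theta-\tfrac12\right).$$

Multiply the function from Proposition 2 by $L/L'$, and let $L'\downarrow1$. ■

### 4.3 What memory can achieve

**Proof of Theorem 3** We may assume $\epsilon_N>0$. Put $a_i=\|g_i\|$. Both bounds follow from one estimate for a window of $m$ iterations.

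**Proposition 3** *Let $\alpha>0$, $0\le k\le N-m$ and $\Delta=\epsilon_{k+m}^{-\alpha}-\epsilon_k^{-\alpha}$. Then*

$$\Delta\sum_{i=k}^{k+m}\frac{\epsilon_i^{1+\alpha}}{a_i^2}\ge\frac{\alpha m^2}{8\Lambda_m}.$$

**Proof of proposition** Let $j$ attain the minimum defining $\Lambda_m$, and put $J=\lfloor(m+1-j)/2\rfloor\ge1$. Partition $[\epsilon_k^{-\alpha},\epsilon_{k+m}^{-\alpha}]$ into $J$ intervals of equal length. For each index $i$ in the window, let $i'$ be the last index in the window such that $\epsilon_{i'}^{-\alpha}$ and $\epsilon_i^{-\alpha}$ lie in the same interval.

At least $m+1-J$ indices have $i\ne i'$. For these indices, form a matrix $Z$ with columns $z_i=(g_i-g_{i'})/a_i$. By (1) and the mean value theorem,

$$\|z_i\|_*^2\le\frac{2(\epsilon_i-\epsilon_{i'})}{a_i^2}\le\frac{2\Delta}{\alpha J}\,\frac{\epsilon_i^{1+\alpha}}{a_i^2}.$$

The gradients in the window are orthogonal, and no $i'$ labels a column. Hence $Z^TZ\succeq I$. There is a subspace of vectors $c$, of dimension at least $m+1-J-j$, for which $Zc$ is orthogonal to the $j$ leading eigenvectors of $H$. On this subspace $\|Zc\|_*^2\ge\|c\|^2/\lambda_{j+1}$. It follows that

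$$\sum_i\|z_i\|_*^2=\operatorname{tr}(Z^TH^{-1}Z)\ge\frac{m+1-J-j}{\lambda_{j+1}} .$$

Combine the two estimates, using $J(m+1-J-j)\ge(m-j)^2/4$. ■

We apply the proposition to the $B=\lfloor N/m\rfloor\ge N/(2m)$ windows starting at $0,m,2m,\dots$.

For arbitrary weights, take $\alpha=1$. By (1) and Bessel's inequality, $\sum\epsilon_i^2/a_i^2\le R^2$ in each window. Summing the increments $\Delta$ gives $1/\epsilon_N\ge Bm^2/(8\Lambda_mR^2)$, which proves the first bound.

For FR weights, put $W_i=\sum_{l\le i}a_l^{-2}$ and $W_{-1}=0$. Since $g_i\perp d_{i-1}$, we have $\|d_i\|^2=W_i$. By (1), $\epsilon_iW_i\le\langle d_i,u\rangle\le R\sqrt{W_i}$. Therefore

$$\sum_{i=0}^N\frac{\epsilon_i^{3/2}}{a_i^2}\le R^{3/2}\sum_{i=0}^N\frac{W_i-W_{i-1}}{W_i^{3/4}}\le4R^{3/2}W_N^{1/4}\le4R^2\epsilon_N^{-1/2}.$$

Each index lies in at most two windows. Take square roots in Proposition 3 with $\alpha=1/2$, sum over the windows, and apply the Cauchy–Schwarz inequality:

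$$\frac{B^2m^2}{16\Lambda_m}\le\epsilon_N^{-1/2}\cdot8R^2\epsilon_N^{-1/2}.$$

This proves the second bound. ■

### 4.4 The limit of the FR weights

**Proof of Theorem 4** Take $\sigma=-1$, $r_1=1$ and $\sin\phi_k=k^{-1/2}$. Then $r_k=\sqrt k$ and $h_k=q_k$, where we write $q_1=v_1$. Use Type I with $\bar g_0=e$ and all $w_k=1$. All gradients produced by Proposition 2 will have norm one, so these are the FR weights.

Put $C_k=\sqrt{1-1/k}$. For a vector $z$, write $c_k=\langle q_k,z\rangle$ and $\beta_k=\langle D_k,z\rangle/k$. Formula (3) gives

$$c_k=\beta_k-C_kc_{k+p}\quad(k\ge1),\qquad(k-1)(\beta_{k-1}-\beta_k)=C_kc_{k+p}\quad(k\ge2). \tag{12}$$

First take $z=D_l$. The statement

$$\beta_k\ge1,\qquad0\le c_j\le\beta_k\quad(k<j\le k+p)$$

holds for $k=l$. By (12), it implies $0<(1-C_k)\beta_k\le c_k\le\beta_k$ and $\beta_{k-1}\ge\beta_k$. It therefore propagates downward, and the chain is nested.

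Next take $z=y:=2D_N+q_{N+1}+\dots+q_{N+p}$. The statement

$$\beta_k\ge2,\qquad1\le c_j\le\beta_k-C_k\quad(k<j\le k+p)$$

holds for $k=N$. By (12), it implies

$$1\le2(1-C_k)+C_k^2\le c_k\le\beta_k-C_k .$$

It also propagates downward, since $\beta_{k-1}\ge\beta_k$ and $C_{k-1}\le C_k$. Thus

$$\langle\bar g_k,y+e\rangle\ge1\quad(0\le k\le N),\qquad\|y+e\|^2=4N+p+1. \tag{13}$$

Fix $0<\eta<1$ and put $\omega=\pi^2/((1-\eta)\Lambda_p)$. Appendix B shows that the chain can be placed in $\mathbb R^n$ so that

$$\|q_i-q_j\|_*^2\le\omega(j-i)\qquad\text{for }k_0<i<j<i+p,\ j\le N, \tag{14}$$

where $k_0\ge p+1$ does not depend on $N$.

Set $\epsilon_k-\epsilon_{k+1}=(1+\eta)\omega/2$ for $k>k_0$. For $k\le k_0$, increase this decrement by $2/\lambda_n$. The total decrease is $T=(1+\eta)\omega N/2+O(1)$. Take

$$\epsilon_N=T,\qquad\epsilon_0=2T,\qquad u=(2T+1/\lambda_n)(y+e).$$

Condition (a) follows from (13) and $\|\bar g_k\|_*^2\le1/\lambda_n$. Condition (b) follows from the enlarged decrement if $i\le k_0$, and from (14) otherwise. By Proposition 2,

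$$\frac{E_N}{R^2}\ge\frac T{(2T+1/\lambda_n)^2(4N+p+1)}=\frac{1+o(1)}{8(1+\eta)\omega N^2}.$$

Let $N\to\infty$ and then $\eta\to0$. ■

## 5 Conclusions

Once $n\ge s+4$, the asymptotic guarantee $\lambda_1R^2/N^2$ of SESOP with Nemirovski's weights cannot be improved, even in its constant, by small dimension or by any bound on the other eigenvalues. No fixed sequence of positive weights removes the dependence on $\lambda_1$ while keeping acceleration. With FR weights, a memory of size $s$ removes about $s/2$ large eigenvalues at constant cost, and it cannot remove $s+2$.

Three questions remain. We have not treated $n=s+3$. The bounds for FR weights differ by one unit of memory. Finally, our trajectories travel far outside the ball of radius $R$. The assumptions of [10] allow this, but we do not know whether the same lower bounds hold when $R$ bounds the whole initial level set.

## Appendix

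### A Upper bound in Theorem 2

This is the argument of [7] and [4], written with a potential function. Let $L=1$, $a_k=\|g_k\|$ and $\delta_k=\epsilon_k-a_k^2/2$. By (1),

$$\delta_{k-1}\ge\delta_k+a_k^2\quad(k\ge1),\qquad\langle g_k,u\rangle\ge\delta_k+a_k^2\quad(k\ge0).$$

Put $\Phi_k=2w_k^2\delta_k+\frac12\|u-2d_k\|^2$ and $\Phi_{-1}=\frac12\|u\|^2$. Since $g_k\perp d_{k-1}$,

$$\Phi_k-\Phi_{k-1}=2w_k^2(\delta_k+a_k^2)-2(w_k^2-w_k)\delta_{k-1}-2w_k\langle g_k,u\rangle\le0,$$

where the middle term is absent for $k=0$. With $\theta=\theta_N$ we also have

$$\tfrac12\|u-2d_{N-1}\|^2\ge\theta\langle g_N,u\rangle-\tfrac12\theta^2a_N^2 .$$

Using $2w_{N-1}^2=\theta^2-\theta$, we conclude that

$$\tfrac12R^2\ge\Phi_{N-1}\ge\theta^2(\delta_N+a_N^2)-\tfrac12\theta^2a_N^2=\theta^2\epsilon_N .\qquad\square$$

### B Proof of (14)

Let $\xi_0,\dots,\xi_p$ be the standard basis of $\mathbb R^{p+1}$. For $\sigma=-1$, recursion (2) reads $F_k=F_{k-1}Q(\phi_k)$. Here $Q(0)$ fixes $\xi_0$ and maps

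$$\xi_1\mapsto\xi_2\mapsto\dots\mapsto\xi_p\mapsto-\xi_1 .$$

The matrix $Q(\phi)$ is $Q(0)$ followed by a rotation through $\phi$ in the plane of $\xi_0,\xi_1$.

Put $M(\phi)=2I-Q(\phi)-Q(\phi)^T$ and $G_k=F_kM(0)F_k^T$. The map $M$ is 2-Lipschitz in the operator norm, and $M(\phi)$ commutes with $Q(\phi)$. Hence

$$F_{k+1}M(\phi_{k+1})F_{k+1}^T=F_kM(\phi_{k+1})F_k^T .$$

The angles decrease, so telescoping gives

$$\|G_k-G_N\|\le2\phi_k+2(\phi_k-\phi_N)+2\phi_N=4\phi_k\qquad(2\le k\le N).$$

The eigenvalues of $M(0)$ are $0$ and $4\sin^2\frac{(2l-1)\pi}{2p}$, for $l=1,\dots,p$. The $j$-th smallest positive one is at most $\pi^2j^2/p^2$. By the definition of $\Lambda_p$, we have $\lambda_{p+1-j}\ge\Lambda_pj^2/p^2$. Place the chain so that the eigenvectors of $G_N$ are the leading eigenvectors of $H$, in the same order. Then $H\succeq(\Lambda_p/\pi^2)G_N$.

Choose $k_0\ge p+1$ with $4\arcsin(k_0^{-1/2})\le\eta\omega\lambda_n$. For $k_0\le k\le N$,

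$$G_k\preceq G_N+4\phi_kI\preceq(1-\eta)\omega H+\eta\omega H=\omega H .$$

For $i,j$ as in (14),

$$q_i-q_j=F_{i-1}(I-Q(0))(\xi_1+\dots+\xi_{j-i}).$$

Since $M(0)=(I-Q(0))(I-Q(0))^T$, the Cauchy–Schwarz inequality gives, for every $x$,

$$\langle q_i-q_j,x\rangle^2\le(j-i)\,x^TG_{i-1}x\le\omega(j-i)\,x^THx .$$

Taking $x=H^{-1}(q_i-q_j)$ proves (14). $\square$
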